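\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Synchronization of threshold graphs by two cuts]
{Global synchronization of connected threshold graphs: two cuts per vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wu and Brandes proved that, on a connected threshold graph, the homogeneous
Kuramoto energy has no second-order stationary points other than the fully
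synchronized states, so that almost every trajectory of the Kuramoto model
synchronizes. We give a one-paragraph proof of the statement about the energy;
the statement about trajectories then follows in the standard way. The only
lemma needed is the known fact that, at a second-order stationary point, the
complex interaction across any cut is a nonnegative real number. Applied to two
cuts per vertex, it expresses the phasor of that vertex as a nonnegative number
divided by a positive one. There is no analysis of twins and no case
distinction. The same computation recovers the extension to connected
quasi-threshold graphs, and it shows that every nonsynchronized equilibrium on a
connected threshold graph with $n$ vertices has a Hessian eigenvalue at most
$-2/n$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Identical oscillators that attract one another do not always fall into step.
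Whether they do depends on the network that joins them, and the usual setting
for studying this dependence is the model of Kuramoto~\cite{Kur75}. Let $G$ be a
graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$. When all natural
frequencies are equal, the phases obey, in a rotating frame,
\begin{equation}\label{kuramoto}
  \frac{d\theta_i}{dt}=\sum_{j=1}^n A_{ij}\sin(\theta_j-\theta_i),
  \qquad i\in V.
\end{equation}
A state $\bth\in\mathbb R^n$ is \emph{fully synchronized} if its entries agree
modulo $2\pi$.

\begin{definition}[Globally synchronizing graph]
The graph $G$ is \emph{globally synchronizing} if, from Lebesgue-almost every
initial state, all the differences $\theta_i(t)-\theta_j(t)$ tend to $0$ modulo
$2\pi$ under~\eqref{kuramoto}.
\end{definition}

The right-hand side of~\eqref{kuramoto} is $-\nabla E_G$, where
\begin{equation}\label{energy}
  E_G(\bth):=\frac12\sum_{i,j=1}^n A_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).
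\end{equation}
A \emph{second-order stationary point} is a state at which $\nabla E_G=0$ and
$\nabla^2E_G\succeq0$. Almost every trajectory ends at such a point
(Proposition~\ref{prop:dynamics}), so the following property is sufficient for
global synchronization.

\begin{definition}[Second-order globally synchronizing graph~\cite{WB25a}]
The graph $G$ is \emph{second-order globally synchronizing} if $E_G$ has no
second-order stationary points besides the fully synchronized states.
\end{definition}

Wu and Brandes~\cite{WB25a} established this property for connected threshold
graphs. These graphs are built one vertex at a time, each new vertex being
joined to all of its predecessors or to none. So plain a construction invites an
equally plain proof.
\begin{center}
\textbf{Key question.}
\emph{Can one simply solve for the phases, one vertex at a time?}
\end{center}
We show that one can.

\subsection{Prior Work and Our Contributions}

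Most sufficient conditions for synchronization ask for a large minimum
degree~\cite{Tay12,LXB19,KST21,LZ26} or for good spectral
properties~\cite{ABK22,McR25}. Threshold graphs range from stars to complete
graphs, and the theorem below assumes neither.

\begin{theorem}[Wu and Brandes {\cite[Theorem~1.3]{WB25a}}]\label{main}
If $G$ is a connected threshold graph, then $G$ is second-order globally
synchronizing, and therefore globally synchronizing.
\end{theorem}

We know of two earlier proofs. The original one classifies the solutions of a
pair of vector equations, deduces that closed twins synchronize, and passes to a
geometric notion of twins. It then proves two lemmas on synchronous pendants and
inducts over the blocks of the construction sequence
\cite[Sections~4--6]{WB25a}. The second, also by Wu and Brandes, covers all
connected quasi-threshold graphs. It develops geometric twins further, both open
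and closed, and propagates synchrony from the leaves of a rooted tree to its
root \cite[Sections~5--6]{WB25b}.

More recently, Wu~\cite{Wu26} used cuts of rank one to treat all nonnegative
coupling matrices with connected support and real rank-width one. This class is
much larger, but the conclusion is weaker: it concerns local minima and those
second-order stationary points that are non-flat. These hypotheses serve to
handle phasor sums that vanish. Neither of the two properties in
Theorem~\ref{main} is asserted for that class \cite[Section~1.2]{Wu26}.

Our contribution is a shorter proof of Theorem~\ref{main}, with the following
features.
\medskip

\noindent
(1) It consists of one formula. Write $z_j=e^{\ii\theta_j}$ and suppose that
$z_j=1$ for all vertices $j$ added after $k$. The cuts around $\{1,\dots,k\}$
and around $\{k\}$ then express $z_k$ as a nonnegative real number divided by a
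positive one, so $z_k=1$. Isolated and dominating vertices are treated together,
and twins, pendants, blocks and decomposition trees do not appear.
\medskip

\noindent
(2) It has no degenerate case. The last vertex is adjacent to all the others,
which makes every denominator at least $1$. A phasor sum that vanishes therefore
needs no separate treatment.
\medskip

\noindent
(3) It gives more with almost no change. We recover the theorem of~\cite{WB25b}
on connected quasi-threshold graphs, allowing certain edge weights. For
connected threshold graphs we also obtain a Hessian eigenvalue at most $-2/n$ at
every nonsynchronized equilibrium.
\medskip

The ingredients are not new. Our one lemma combines the sine and cosine
conditions across a cut, which can be found in
Taylor~\cite[Lemmas~4.1 and~4.2]{Tay10}; see also \cite{Tay12,MT13}. The idea of
running backwards through the construction comes from~\cite{WB25a}, where
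Lemma~5.8 already tests the Hessian on the cut around the synchronized vertices.
That the two phasor sums across a cut of rank one are aligned, when both are
nonzero, is \cite[Corollary~2.10]{Wu26}. The simplification lies in substituting
the information from that cut straight into the equation of the next vertex,
rather than comparing pairs of vertices or merging synchronized sets.

\subsection{Structure of the paper}
Sections~\ref{sec:threshold} and~\ref{sec:kuramoto} recall threshold graphs and
the standard passage from the energy to the dynamics. The cut lemma is in
Section~\ref{sec:cuts}. Section~\ref{sec:proof} contains an example, the proof
of Theorem~\ref{main}, and the two by-products. Section~\ref{sec:summary} closes
with open problems. The whole argument about the energy is Lemma~\ref{lem:cut}
together with Section~\ref{sec:general}.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, and $\one_S$ for the indicator vector of
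$S\subseteq V$. The imaginary unit is $\ii$, and $z_j=e^{\ii\theta_j}$ is the
\emph{phasor} of vertex $j$. For a complex number $w$, the inequality $w\ge0$
means that $w$ is real and nonnegative.

\section{Preliminaries on Threshold Graphs}\label{sec:threshold}

Among the equivalent descriptions of threshold graphs~\cite{CH77}, we need only
the recursive one, which is also the definition used in~\cite{WB25a}.

\begin{definition}
A graph is a \emph{threshold graph} if its vertices can be numbered $1,\dots,n$
so that each $j\ge2$ is adjacent either to all of $[j-1]$ (it is added as a
\emph{dominating} vertex, and we set $b_j=1$) or to none of $[j-1]$ (it is added
as an \emph{isolated} vertex, and we set $b_j=0$).
\end{definition}

We always use this numbering, and we put $b_1=0$. Thus
\begin{equation}\label{adjacency}
  A_{ij}=A_{ji}=b_j\qquad\text{whenever } i<j.
\end{equation}
If the graph is connected and $n\ge2$, then vertex $n$ has a neighbor, so
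$b_n=1$.

\section{Preliminaries on the Kuramoto Model}\label{sec:kuramoto}

The next fact is standard and holds on every graph. It is quoted
in~\cite{WB25a} from \cite[Lemma~A.1]{GLPR25}, and we recall its derivation.

\begin{proposition}\label{prop:dynamics}
Almost every trajectory of~\eqref{kuramoto} converges, modulo $2\pi$, to a
second-order stationary point of $E_G$.
\end{proposition}

\begin{proof}
Work on the torus $(\mathbb R/2\pi\mathbb Z)^n$, and let $\varphi$ be the
time-one map of the flow, a diffeomorphism. We use two classical theorems. By
the theorem of \L ojasiewicz~\cite{Loj84}, every trajectory of the gradient flow
of a real-analytic function on the torus converges to an equilibrium. By the
center-stable manifold theorem \cite[Theorem~III.7]{Shu87}, a fixed point $p$ at
which $D\varphi$ has an eigenvalue of modulus greater than $1$ has an open
neighborhood $U_p$ such that all points whose forward orbits stay in $U_p$ lie
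on an embedded $C^1$ disk $W_p$ of dimension less than $n$.

At an equilibrium $p$ we have $D\varphi(p)=\exp(-\nabla^2E_G(p))$, so the second
theorem applies to every equilibrium that is not second-order stationary. Cover
these equilibria by countably many of the sets $U_p$. A trajectory converging to
one of them eventually stays in some chosen $U_p$, and hence starts in
$\varphi^{-m}(W_p)$ for some integer $m\ge0$. These countably many sets have
measure zero.
\end{proof}

\section{Phasor Geometry of Cuts}\label{sec:cuts}

For a state $\bth$ and a set $S\subseteq V$, define
\[
  c(S):=\sum_{i\in S}\sum_{j\notin S}A_{ij}\,z_i\overline{z_j}.
\]

\begin{lemma}[Cut condition]\label{lem:cut}
At a second-order stationary point, $c(S)\ge0$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
Turning the phases in $S$ by an angle $t$ affects only the edges that leave $S$,
so $E_G(\bth+t\one_S)=\mathrm{const}-\Re\bigl(e^{\ii t}c(S)\bigr)$. The first
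and second derivatives at $t=0$ are
\begin{equation}\label{derivatives}
  \one_S^\top\nabla E_G(\bth)=\Im c(S),
  \qquad
  \one_S^\top\nabla^2E_G(\bth)\,\one_S=\Re c(S).
\end{equation}
By hypothesis the first is zero and the second is nonnegative.
\end{proof}

\section{Main Proof: Two Cuts per Vertex}\label{sec:proof}

\subsection{A Prototype Example}
Take $(b_2,b_3,b_4,b_5)=(0,1,0,1)$. The edges join vertex $3$ to $1$ and $2$,
and vertex $5$ to all the others. Consider a second-order stationary point,
rotated so that $z_5=1$. Since $c(\{4\})=z_4\ge0$, we have $z_4=1$. Next,
$Z:=z_1+z_2+z_3$ equals $c(\{1,2,3\})$, so $Z\ge0$, and
\[
  c(\{3\})=z_3(1+\overline{z_1}+\overline{z_2})=z_3(1+Z)-1\ge0
\]
forces $z_3=1$. Finally, $c(\{2\})=2z_2$ and $c(\{1\})=2z_1$ give $z_2=z_1=1$.

\subsection{Proof of Theorem~\ref{main}: General Case}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{main}]
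Let $\bth$ be a second-order stationary point. The energy is invariant under a
common rotation, so we may assume $z_n=1$. We prove $z_k=1$ by downward
induction on $k$. Let $k<n$, suppose that $z_j=1$ for all $j>k$, and put
\[
  h:=b_{k+1}+\dots+b_n\ge b_n=1,
  \qquad
  Z:=z_1+\dots+z_k.
\]
By~\eqref{adjacency}, every vertex of $[k]$ has exactly $h$ neighbors outside
$[k]$, all with phasor $1$, and $A_{kj}=b_k$ for $j<k$. Therefore
\begin{equation}\label{twocuts}
  c([k])=hZ,
  \qquad
  c(\{k\})=z_k\bigl(h+b_k(\overline Z-\overline{z_k})\bigr)
          =z_k(h+b_k\overline Z)-b_k.
\end{equation}
Both numbers are real and nonnegative by Lemma~\ref{lem:cut}. The first gives
$Z\ge0$, and the second then gives
\[
  z_k=\frac{c(\{k\})+b_k}{h+b_kZ}\ge0.
\]
As $|z_k|=1$, we conclude that $z_k=1$. Hence $\bth$ is fully synchronized, and
global synchronization follows from Proposition~\ref{prop:dynamics}.
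\end{proof}

\subsection{Two By-products}\label{sec:byproducts}

The set $[k]$ can be replaced by a subtree of a rooted tree. Note that
Proposition~\ref{prop:dynamics} and Lemma~\ref{lem:cut} use only the symmetry of
$A$, so they remain valid with edge weights.

\begin{proposition}\label{prop:tree}
Let $T$ be a tree on $V$ with root $r$, and let $b_j\ge0$, $j\in V$, be real
numbers with $b_r>0$. Set $A_{ij}=A_{ji}=b_j$ when $j$ is a proper ancestor of
$i$, and let all other entries of $A$ be zero. Then every second-order
stationary point of~\eqref{energy} is fully synchronized.
\end{proposition}

\begin{proof}
Assume $z_r=1$ and induct on the distance from the root. Let $k\ne r$, and
suppose that $z_j=1$ on the set $P$ of proper ancestors of $k$. Let $D$ consist
of $k$ and its descendants, and put $h=\sum_{j\in P}b_j>0$ and
$Z=\sum_{i\in D}z_i$. For $i\in D$ and $j\notin D$, the entry $A_{ij}$ equals
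$b_j$ if $j\in P$ and $0$ otherwise. Also $A_{kj}=b_k$ for
$j\in D\setminus\{k\}$. So~\eqref{twocuts} holds with $D$ in place of $[k]$, and
$z_k=1$ follows as before.
\end{proof}

When all $b_j$ equal $1$, these are the comparability graphs of rooted trees,
that is, the connected quasi-threshold graphs \cite[Theorem~3]{YCC96}. We thus
recover \cite[Theorem~1.2]{WB25b}.

The two cuts also measure how unstable the remaining equilibria are.

\begin{proposition}\label{prop:gap}
On a connected threshold graph with $n\ge2$ vertices, the smallest eigenvalue
$\lambda$ of $\nabla^2E_G$ at any equilibrium that is not fully synchronized
satisfies $\lambda\le-2/n$.
\end{proposition}

\begin{proof}
By~\eqref{derivatives}, every $c(S)$ is real and at least $\lambda|S|$. Assume
$z_n=1$, let $k$ be the largest index with $z_k\ne1$, and define $h$ and $Z$ as
in Section~\ref{sec:general}. The identities~\eqref{twocuts} still hold, and
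they show that $Z$ and $z_k(h+b_kZ)$ are real. So $z_k=-1$ or $h+b_kZ=0$, and
either way $c(\{k\})=-(h+b_kZ)-b_k$. Eliminating $Z$, we obtain
\[
  \lambda\,(h+b_kk)\le h\,c(\{k\})+b_k\,c([k])=-h(h+b_k).
\]
If $b_k=0$, this gives $\lambda\le-h\le-1\le-2/n$. If $b_k=1$, it gives
$\lambda\le-2/(h+k)\le-2/n$, because $1\le h\le n-k$.
\end{proof}

\section{Summary and Open Problems}\label{sec:summary}

On a connected threshold graph, every nonsynchronized equilibrium can be
destabilized by one of two motions. If $k$ is the last vertex out of phase with
vertex $n$, then the energy has negative second derivative either when $k$ is
turned alone or when it is turned together with all its predecessors.

The proof uses the Hessian only on indicator vectors. It would be interesting to
characterize the graphs on which the conditions $c(S)\ge0$ alone force
synchrony. Rank-width one is not enough: as noted in~\cite{WB25b,Wu26}, the state
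$(0,\pi/2,\pi,3\pi/2)$ on the four-cycle has zero gradient and zero Hessian. Our
argument also does not decide the question, raised in~\cite{WB25a}, of whether
adding a dominating vertex to an arbitrary globally synchronizing graph
preserves that property.

\begin{thebibliography}{GLPR25}

\bibitem[ABK$^+$22]{ABK22}
P.~Abdalla, A.~S. Bandeira, M.~Kassabov, V.~Souza, S.~H. Strogatz, and
A.~Townsend, \emph{Expander graphs are globally synchronizing},
arXiv:2210.12788.

\bibitem[CH77]{CH77}
V.~Chv\'atal and P.~L. Hammer, \emph{Aggregation of inequalities in integer
programming}, Ann. Discrete Math. \textbf{1} (1977), 145--162.

\bibitem[GLPR25]{GLPR25}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet, \emph{A mathematical
perspective on transformers}, Bull. Amer. Math. Soc. \textbf{62} (2025),
427--479.

\bibitem[KST21]{KST21}
M.~Kassabov, S.~H. Strogatz, and A.~Townsend, \emph{Sufficiently dense Kuramoto
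networks are globally synchronizing}, Chaos \textbf{31} (2021), 073135.

\bibitem[Kur75]{Kur75}
Y.~Kuramoto, \emph{Self-entrainment of a population of coupled non-linear
oscillators}, Lecture Notes in Physics \textbf{39}, Springer, 1975, 420--422.

\bibitem[\L oj84]{Loj84}
S.~\L ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction
analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984,
115--117.

\bibitem[LXB19]{LXB19}
S.~Ling, R.~Xu, and A.~S. Bandeira, \emph{On the landscape of synchronization
networks: a perspective from nonconvex optimization}, SIAM J. Optim.
\textbf{29} (2019), 1879--1907.

\bibitem[LZ26]{LZ26}
S.~Lepsveridze and S.~Zhang, \emph{Graphs with connectivity $3/4-\varepsilon$
are globally synchronizing}, arXiv:2608.20010.

\bibitem[McR25]{McR25}
A.~D. McRae, \emph{Benign landscapes for synchronization on spheres via
normalized Laplacian matrices}, arXiv:2503.18801.

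\bibitem[MT13]{MT13}
E.~Mallada and A.~Tang, \emph{Synchronization of weakly coupled oscillators:
coupling, delay and topology}, J. Phys. A \textbf{46} (2013), 505101.

\bibitem[Shu87]{Shu87}
M.~Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem[Tay10]{Tay10}
R.~Taylor, \emph{Stable fixed points in the Kuramoto model}, arXiv:1010.0766.

\bibitem[Tay12]{Tay12}
R.~Taylor, \emph{There are no non-zero stable fixed points for dense networks in
the homogeneous Kuramoto model}, J. Phys. A \textbf{45} (2012), 055102.

\bibitem[WB25a]{WB25a}
H.~Wu and U.~Brandes, \emph{Global synchronization beyond dense graphs: the case
of threshold graphs}, arXiv:2511.12646.

\bibitem[WB25b]{WB25b}
H.~Wu and U.~Brandes, \emph{Benign nonconvexity of synchronization landscape
induced by graph skeletons}, arXiv:2512.21935.

\bibitem[Wu26]{Wu26}
H.~Wu, \emph{Simple cuts, simple landscapes: global synchronization and
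rank-width-one matrices}, arXiv:2610.38670.

\bibitem[YCC96]{YCC96}
J.-H. Yan, J.-J. Chen, and G.~J. Chang, \emph{Quasi-threshold graphs}, Discrete
Appl. Math. \textbf{69} (1996), 247--255.

\end{thebibliography}

\end{document}
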